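# Sequence Reconstruction over Coloring Channels by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloring channel passes the symbols in a prescribed subset of the alphabet, called a coloring, and drops all others. Bariffi, Wachter-Zeh, and Yaakobi showed that a tuple of such channels determines every input exactly when each pair of symbols shares a coloring. We give a direct proof for every alphabet size $q\ge2$, every length $n\ge2$, and colorings of arbitrary sizes. Sufficiency follows from one counting identity, which writes the position of each input entry as a sum of numbers visible at the outputs. The proof needs no induction, case distinction, or auxiliary lemma, and the identity is itself a decoder.

## I. Introduction

In sequence reconstruction, a receiver has to infer a word from several incomplete views of it [1]. One source of such problems is protein identification, where a few types of amino acids are marked with fluorescent labels and only these are seen as the molecule crosses a nanopore [2]. Bariffi, Wachter-Zeh, and Yaakobi [3] modeled one such measurement by a *coloring channel*, and several measurements by a *coloring profile*. Their main result [3, Theorem 4] is that a profile determines all inputs if and only if its colorings cover all pairs of symbols. The capacity of the remaining profiles has since been studied in [4], [5].

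Several proofs of this characterization are available. The one in [3] compares two inputs by induction on their length. As pointed out in the extended version [5], the result also follows from the projection lemma for trace monoids of Cori and Perrin [6, Proposition 1.1]. The work closest to ours is that of Fleischmann, Lejeune, Manea, Nowotka, and Rigo [7, Section 4], who recover a word from its two-letter projections. They number the occurrences of each letter, build a directed graph on these occurrences, and show that it has a unique topological sorting.

In this paper, we keep the numbering of occurrences, which is also standard in trace theory, but we do not put the occurrences in order. Instead, we compute the position of each one separately, by counting the entries up to it. Finding a rank in this way is the classical idea behind sorting by counting [8, Section 5.2]. Our contribution is only the resulting proof, which we have not seen elsewhere. Section II fixes the model. Section III gives the proof, compares it with the earlier ones, and derives the results of [3] on the number of colorings.

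## II. Problem Statements

We follow the notation of [3]. Let $q\ge2$ and $\mathcal A_q:=\{0,\dots,q-1\}$. A *coloring* is a subset $I\subseteq\mathcal A_q$, and it is a *$c$-coloring* if $|I|=c$. Removing from $\boldsymbol x\in\mathcal A_q^n$ all entries outside $I$ leaves a sequence $\boldsymbol y_I(\boldsymbol x)$. A *coloring profile* of size $t$ is a tuple $\boldsymbol I=(I_1,\dots,I_t)$ of distinct colorings. Its output on $\boldsymbol x$ is
$$
\boldsymbol y_{\boldsymbol I}(\boldsymbol x):=\big(\boldsymbol y_{I_1}(\boldsymbol x),\dots,\boldsymbol y_{I_t}(\boldsymbol x)\big).
$$
The input $\boldsymbol x$ is *$\boldsymbol I$-reconstructible* if no other element of $\mathcal A_q^n$ has the same output. Thus all inputs of length $n$ are $\boldsymbol I$-reconstructible exactly when the information rate
$$
\mathcal R_n(\boldsymbol I):=\tfrac1n\log_q\big|\{\boldsymbol y_{\boldsymbol I}(\boldsymbol x)\mid \boldsymbol x\in\mathcal A_q^n\}\big|
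$$
takes its largest possible value $1$. We call $\boldsymbol I$ *optimal* if $\mathcal R_n(\boldsymbol I)=1$ for all $n$. The following two problems were posed in [3].

**Problem 1.** Decide which coloring profiles are optimal.

**Problem 2.** For $2\le c\le q$, consider profiles of $c$-colorings. Determine the least size $t_{\min}(q,c)$ at which some profile is optimal, and the least size $T_{\min}(q,c)$ at which all profiles are optimal.

We say that a pair of symbols is *covered* by $\boldsymbol I$ if one of its colorings contains both. For a sequence $\boldsymbol z$ in which $a$ occurs at least $k$ times, we write $N_b(\boldsymbol z;a,k)$ for the number of $b$'s in $\boldsymbol z$ up to and including the $k$-th $a$.

## III. Channels Achieving Maximum Rate

We begin with Problem 1. The colorings need not have equal sizes.

**Theorem 1.** *Let $q,n\ge2$ and let $\boldsymbol I$ be a coloring profile over $\mathcal A_q$. Every $\boldsymbol x\in\mathcal A_q^n$ is $\boldsymbol I$-reconstructible if and only if every pair of distinct symbols is covered by $\boldsymbol I$.*

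*Proof.* Suppose that all pairs are covered. For any symbols $a,b$, equal or not, fix a coloring $I_{ab}$ of the profile containing both. The position of an entry is the number of entries up to and including it, so the $k$-th $a$ of $\boldsymbol x$ stands at position
$$
\sum_{b\in\mathcal A_q}N_b(\boldsymbol x;a,k)\;=\;\sum_{b\in\mathcal A_q}N_b\big(\boldsymbol y_{I_{ab}}(\boldsymbol x);a,k\big). \tag{1}
$$
The sums agree term by term because $I_{ab}$ deletes no $a$ and no $b$. Letting $k$ run over the $a$'s of $\boldsymbol y_{I_{aa}}(\boldsymbol x)$, we read from the output all positions of every symbol $a$, and hence $\boldsymbol x$.

Conversely, if $a\ne b$ and no coloring contains both, then $(a,b,a,\dots,a)$ and $(b,a,a,\dots,a)$ have the same output, since every coloring deletes at least one of the two exchanged entries. $\square$

The first half of the proof applies to $n=1$ as well, so a profile is optimal if and only if it covers all pairs. The converse needs $n\ge2$: the profile $(\{0,1\},\{1,2\})$ misses the pair $\{0,2\}$, yet distinguishes all ternary inputs of length one.

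**Example 1.** Let $q=3$ and suppose that we receive
$$
\boldsymbol y_{\{0,1\}}=(0,1,0,1),\qquad \boldsymbol y_{\{0,2\}}=(2,0,0,2,2),\qquad \boldsymbol y_{\{1,2\}}=(2,1,2,2,1).
$$
Up to and including the second $2$, the middle output shows two $0$'s and two $2$'s, and the last output shows one $1$. This entry therefore has position $2+1+2=5$. In the same way, (1) places the $0$'s at $2,4$, the $1$'s at $3,7$, and the $2$'s at $1,5,6$. Hence $\boldsymbol x=(2,0,1,0,2,2,1)$.

Let us compare this proof with the earlier ones. The converse is the usual exchange of two symbols, as in [3], so the difference lies in sufficiency. Identity (1) replaces the induction of [3], the commutation relations of [6], and the graph and its sorting in [7].

The shortest earlier argument known to us is a condensed form of the induction in [3], which we regard as folklore. One takes two distinct inputs, selects the first position where they differ, chooses a coloring containing the two symbols found there, factors both outputs at that position, and cancels the common prefix. Our proof does without the second input, the minimal position, and the cancellation. It uses only that deleting other symbols does not change how many $b$'s precede a given $a$. Both arguments take a few lines, so the gain over this condensed form is in logical structure rather than length. The proof printed in [5, Theorem III.3] was not available to us and is not part of this comparison.

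Because (1) locates an entry without first recovering the earlier ones, the same proof also treats each symbol on its own.

**Corollary 1.** *Let $q,n\ge2$, let $\boldsymbol I$ be a coloring profile over $\mathcal A_q$, and fix $a\in\mathcal A_q$. The output determines $\{i\mid x_i=a\}$ for every $\boldsymbol x\in\mathcal A_q^n$ if and only if $\{a,b\}$ is covered for every $b\neq a$.*

*Proof.* For fixed $a$, identity (1) involves only the colorings $I_{ab}$. The two inputs in the converse of Theorem 1 differ in the positions of $a$. $\square$

We now turn to Problem 2, which is answered in the language of designs (see [9] for background).

**Definition 1.** A *$(q,c,2)$-covering design* is a family of $c$-subsets of a $q$-set such that each pair of points lies in a member of the family. The least size of such a family is the *covering number* $C(q,c,2)$.

The next statement is known. The formula for $T_{\min}$ appears in [3, Proposition 2] with a proof for $c=3$, and in general in [5, Theorem III.6].

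**Proposition 1.** *Let $2\le c\le q$. A profile of $c$-colorings is optimal if and only if its colorings form a $(q,c,2)$-covering design. Moreover,*
$$
t_{\min}(q,c)=C(q,c,2),\qquad T_{\min}(q,c)=\binom{q-1}{c}+\binom{q-2}{c-1}+1 .
$$

*Proof.* The first claim and the value of $t_{\min}$ restate Theorem 1. For a pair $a\ne b$, there are $\binom{q-1}{c}$ $c$-colorings without $a$, and $\binom{q-2}{c-1}$ with $a$ but without $b$. Let $M$ be the sum of these numbers, and note that $M<\binom qc$. A profile misses $\{a,b\}$ exactly when it is chosen among these $M$ colorings. Hence a non-optimal profile of size $t\geq1$ exists if and only if $t\le M$. $\square$

## IV. Conclusion

We reproved that, for $q,n\ge2$, a coloring profile determines all inputs exactly when it covers all pairs of symbols. The position of an entry is a sum of $q$ counts, and each count survives in any channel that keeps the two symbols involved. This observation gives the sufficiency part of the theorem, a closed-form decoder, and the criterion for locating a single symbol.
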